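# Short proofs of two budget allocation theorems for quantile minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An initial design for black-box optimization can be built by dividing a sampling budget among groups of solutions, with the aim of making a lower quantile of the sampled values small. Lin, Matta and Du (2021) support this approach with two main theorems, both for groups with pairwise distinct $\alpha$-quantiles, where $0<\alpha<1/2$. For known distributions with positive densities, their approximate allocation problem is solved by giving the whole budget to the group with the smallest quantile. For normal distributions with unknown parameters, their sequential algorithm approaches that allocation as the number of stages grows. This article gives short, self-contained proofs of both theorems under the original assumptions. The first follows from one sum of non-negative terms, without optimality conditions. The second follows from one limit in distribution, which shows both that no group is abandoned and that the budget concentrates on the best group. The convergence holds almost surely, for the targets of the algorithm and for the sample sizes actually drawn.

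**KEYWORDS**
Budget allocation; quantile minimization; sequential sampling; almost sure convergence

## 1. Introduction

When the performance of a manufacturing system is evaluated by simulation, each candidate solution is expensive, and an optimizer benefits from having a few good solutions in its initial design. Lin *et al.* (2021) obtain such designs by clustering the feasible solutions and deciding how many to sample from each group. Their criterion is the $\alpha$-quantile of all the sampled objective values.

Two theorems justify their method when the group quantiles are distinct. Their Theorem 1 solves an approximate allocation problem with known distributions, using a continuous relaxation, the Fritz John conditions and a second-order sufficiency test. Their Theorem 2 states that, for normal groups with unknown parameters, a sequential rule based on the $F$-distribution converges to this solution. Its proof rests on two lemmas about the $F$-distribution and three successive limit arguments. Since the first theorem identifies the limit in the second, both are treated here.

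The closest earlier work on the first theorem concerns mixtures. It is well known that a quantile of a mixture lies between the smallest and the largest of the component quantiles; see, e.g., Zhang and Chen (2021, Lemma 4.2). The proof of Theorem 1 below is that averaging argument together with its equality case. No novelty is claimed for the inequality.

The second theorem belongs with the convergence results for sequential sampling rules. For the Optimal Computing Budget Allocation of Chen *et al.* (2000), almost sure convergence of the sampling proportions is proved by Wu and Zhou (2018, Proposition 3.1) and, with known variances, by Li and Gao (2022). Two devices are borrowed from this literature. One is that an estimate converges whether or not its group is sampled infinitely often, as used, e.g., by Wang and Zhou (2022). The other is that sample sizes which track convergent target proportions inherit their limit, as in Garivier and Kaufmann (2016, Lemma 8), whose rule also forces exploration. The versions needed here are proved in full.

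The contributions are the following:

1. For positive densities and distinct quantiles, the optimal allocation and its uniqueness are read directly from the constraints.
2. For normal groups with distinct quantiles, the two lemmas and three limit arguments of the convergence proof are replaced by one limit. It is taken before it is known which groups are sampled infinitely often.
3. The same proof settles two points that the original leaves implicit: the current best group eventually stops changing, and the actual sample sizes follow their targets.

Section 2 sets up the problem. Section 3 states and proves the two theorems. Section 4 compares the proofs with the original ones, and Section 5 concludes.

## 2. Notation and problem description

The feasible solutions of a minimization problem are divided into $K$ groups. Let $Y_{k,1},Y_{k,2},\dots$ be the objective values obtained by successive draws from group $k$, and fix $\alpha\in(0,1/2)$.

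**Assumption 1.** *For each $k$, the variables $Y_{k,1},Y_{k,2},\dots$ are independent and have a common cumulative distribution function (cdf) $F_k$ with an everywhere positive density.*

Lin *et al.* (2021) also require a differentiable density, which is not needed here. Each $F_k$ is continuous and strictly increasing, so the group quantile $q_k=F_k^{-1}(\alpha)$ is well defined.

Suppose that a budget of $N\ge1$ samples is available and that group $k$ receives $n_k$ of them. The expected number of sampled values not exceeding a threshold $\tau$ is $\sum_k n_kF_k(\tau)$. The approximate problem of Lin *et al.* (2021, expression (3)) asks for the lowest threshold at which this number can equal $\alpha N$:

$$
\begin{aligned}
\min_{\tau,n_1,\dots,n_K}\quad&\tau\\
\text{s.t.}\quad&\sum_{k=1}^K n_kF_k(\tau)=\alpha N,\qquad \sum_{k=1}^K n_k=N,\\
&\tau\in\mathbb R,\qquad n_k\in\{0,1,2,\dots\},\ \forall k.
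\end{aligned}\tag{1}
$$

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $b$ | the best group, $\arg\min_k q_k$ |
| $z_\alpha$ | the standard normal $\alpha$-quantile, which is negative |
| $N_s$ | the budget released up to stage $s$ |
| $t_{s,k}$ | the target sample size of group $k$ at stage $s$ |
| $n_{s,k}$ | the number of samples drawn from group $k$ by the end of stage $s$ |
| $F(\cdot\,;\nu_1,\nu_2)$ | the cdf of the $F$-distribution with $\nu_1$ and $\nu_2$ degrees of freedom |

## 3. Optimality and convergence of the budget allocation

Section 3.1 solves problem (1). Section 3.2 describes the sequential algorithm and proves its convergence for normal groups.

### 3.1. Optimal allocation when the distributions are known

**Theorem 1** (Lin *et al.*, 2021, Theorem 1). *Let Assumption 1 hold and let $q_1,\dots,q_K$ be pairwise distinct. Then problem (1) has the unique optimal solution*

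$$\tau^*=q_b,\qquad n_b^*=N,\qquad n_k^*=0,\ \forall k\ne b.$$

The proof shows that no other feasible solution has a threshold as low as $q_b$.

*Proof of Theorem 1.* The stated solution is feasible. Take any feasible solution with $\tau\le q_b$. The two equality constraints give

$$\sum_{k=1}^K n_k\bigl(\alpha-F_k(\tau)\bigr)=0.$$

Here $F_b(\tau)\le\alpha$, and $F_k(\tau)<\alpha$ for $k\ne b$ because $\tau<q_k$. All terms are non-negative, so all vanish. Hence $n_k=0$ for $k\ne b$. Then $n_b=N$ and $F_b(\tau)=\alpha$, i.e., $\tau=q_b$. □

### 3.2. Sequential allocation when the distributions are unknown

**Assumption 2.** *For each $k$, the variables $Y_{k,1},Y_{k,2},\dots$ are independent $N(\mu_k,\sigma_k^2)$ variables, with unknown $\mu_k$ and unknown $\sigma_k>0$.*

Now $q_k=\mu_k+z_\alpha\sigma_k$. At stage $s$, let $\hat\mu_k$ and $\hat\sigma_k$ be the sample mean and standard deviation of the $n_{s-1,k}$ values already drawn from group $k$, and set

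$$\hat q_k=\hat\mu_k+z_\alpha\hat\sigma_k,\qquad \hat b=\arg\min_k\hat q_k,\qquad \hat\tau=\hat q_{\hat b}.$$

Ties, which have probability zero for independent groups, go to the smallest index. With the dependence on $s$ still suppressed, the targets are defined by

$$A_k=1+\left(\frac{\hat\mu_k-\hat\tau}{\hat\sigma_k}\right)^2-\frac1{n_{s-1,k}},\qquad 
p_k=F\!\left(\frac{A_{\hat b}}{A_k};\,n_{s-1,k}-1,\,n_{s-1,\hat b}-1\right),\tag{2}$$

$$w_k=\frac{p_k}{1-p_k},\qquad t_{s,k}=N_s\,\frac{w_k}{\sum_j w_j}.\tag{3}$$

These are equations (8)–(10) of Lin *et al.* (2021), because their $C_{i,j}$ equals $A_j/A_i$ and $F(1/x;\nu_2,\nu_1)=1-F(x;\nu_1,\nu_2)$. The last identity also gives $w_{\hat b}=1$.

**Algorithm 1** (Lin *et al.*, 2021; run without a final budget)

1. Choose an integer $\Delta\ge1$. Draw $n_{1,k}\ge2$ samples from each group $k$, and let $N_1=\sum_k n_{1,k}$.
2. For $s=2,3,\dots$:
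   - Set $N_s=N_{s-1}+\Delta$.
   - Compute the targets (3), and round each one up or down.
   - Draw the missing samples from the groups that are below their rounded targets, largest shortfall first.

The original description can be read as filling every shortfall, or as ending the stage once $N_s$ samples have been drawn in total. Both readings are covered, since the proof uses only

$$n_{s-1,k}\le n_{s,k}\le\max\{n_{s-1,k},\,t_{s,k}+1\},\qquad \sum_k n_{s,k}\ge N_s-K.\tag{4}$$

The bound on the sum holds because a stage ends either with $N_s$ samples in total or with $n_{s,k}\ge t_{s,k}-1$ for every $k$.

#### 3.2.1. Asymptotic allocation

**Theorem 2** (Lin *et al.*, 2021, Theorem 2). *Let Assumption 2 hold, let $0<\alpha<1/2$, and let the numbers $q_k=\mu_k+z_\alpha\sigma_k$ be pairwise distinct. Then, almost surely, Algorithm 1 samples every group infinitely often, $\hat b=b$ for all large $s$, and*

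$$\lim_{s\to\infty}\frac{n_{s,k}}{N_s}=\lim_{s\to\infty}\frac{t_{s,k}}{N_s}=\begin{cases}1,&k=b,\\0,&k\ne b.\end{cases}$$

The idea is to pass to the limit at once, allowing each limiting sample size to be finite or infinite. The budget shares converge in every case, and a share can vanish only if its group is sampled infinitely often. An abandoned group would have a vanishing share, so there is none.

*Proof of Theorem 2.* Almost surely, the following statements hold for every $k$:

- The sample mean and standard deviation of $Y_{k,1},\dots,Y_{k,m}$ tend to $\mu_k$ and $\sigma_k$ as $m\to\infty$, by the strong law of large numbers.
- For each $m\ge2$, this standard deviation is positive, and the resulting estimate of $q_k$ equals none of $q_1,\dots,q_K$. Indeed, the estimate has a density, because a normal sample mean has one and is independent of the sample standard deviation.

Fix such a sample path, and let $m_k=\lim_s n_{s,k}\in\{2,3,\dots,\infty\}$.

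*Step 1: the estimates converge.* If $m_k<\infty$, then $\hat\mu_k$ and $\hat\sigma_k$ are eventually constant. Otherwise they tend to $\mu_k$ and $\sigma_k$. Thus any two of the $\hat q_k$ either are both eventually constant or have different limits. It follows that $\hat b$ eventually equals a fixed index $\ell$, and that each $A_k$ tends to some $a_k\in[1/2,\infty)$.

*Step 2: the target shares converge.* Let $V_m$ have the law of $\chi^2_{m-1}/(m-1)$, let $V_\infty=1$, and let $(V'_m)$ be an independent copy of this family. Probabilities in this step refer only to these auxiliary variables. For $k\ne\ell$ and large $s$, the definition of the $F$-distribution gives

$$p_k=P\left(\frac{A_k\,V_{n_{s-1,k}}}{A_\ell\,V'_{n_{s-1,\ell}}}\le1\right).$$

By the law of large numbers, $V_m\to1$ in probability. The ratio therefore converges in distribution to

$$R_k=\frac{a_k\,V_{m_k}}{a_\ell\,V'_{m_\ell}}.$$

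If $m_k$ or $m_\ell$ is finite, then $R_k$ has a positive density on $(0,\infty)$. If both are infinite, then $\hat\tau\to q_\ell<q_k$ and

$$\frac{\mu_k-q_\ell}{\sigma_k}>-z_\alpha=\frac{\mu_\ell-q_\ell}{\sigma_\ell}>0,$$

so $R_k$ is the constant $a_k/a_\ell>1$. In either case $R_k$ has no atom at $1$. Hence $p_k\to P(R_k\le1)<1$, and this limit is zero exactly when $m_k=m_\ell=\infty$.

All the weights in (3) thus have finite limits, and $w_\ell=1$ for large $s$. So $t_{s,k}/N_s\to\pi_k$, where $\sum_k\pi_k=1$ and

$$\pi_k=0\iff k\ne\ell\ \text{ and }\ m_k=m_\ell=\infty.\tag{5}$$

*Step 3: the actual shares have the same limits.* Given $\varepsilon>0$, choose $s_0$ such that $t_{s,k}+1\le(\pi_k+\varepsilon)N_s$ for $s>s_0$. Since $N_s$ increases, (4) and induction give

$$n_{s,k}\le\max\{n_{s_0,k},\,(\pi_k+\varepsilon)N_s\},\qquad s\ge s_0.$$

Hence $\limsup_s n_{s,k}/N_s\le\pi_k$ for every $k$. The bound on the sum in (4) then gives $\liminf_s n_{s,k}/N_s\ge1-\sum_{j\ne k}\pi_j=\pi_k$. Thus $n_{s,k}/N_s\to\pi_k$.

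If some $m_k$ were finite, Step 3 would give $\pi_k=0$, contradicting (5). So every $m_k$ is infinite, every $\hat q_k$ tends to $q_k$, and $\ell=b$. Now (5) gives $\pi_k=0$ for all $k\ne b$, and therefore $\pi_b=1$. □

## 4. Comparison with the original proofs

### 4.1. Arguments removed

Table 1 lists the arguments used for each task.

**Table 1.** The original arguments and their replacements.

| Task | Lin *et al.* (2021) | This article |
|---|---|---|
| Solve problem (1) | Relaxation, nine-part Fritz John system, second-order test | One sum of non-negative terms |
| The current best group is sampled infinitely often | Chi-square limit lemma and comparison with an unbounded group | Equivalence (5) |
| The other groups are sampled infinitely often | A second comparison, stated to be similar | Equivalence (5) |
| The other shares vanish | Lemma based on the mean and variance of the $F$-distribution | Equivalence (5) |

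The two cases for $R_k$ correspond to the two original lemmas, and the observation that a bounded sample size keeps a weight positive is due to Lin *et al.* (2021). The saving comes from treating all groups and both cases in one limit.

Steps 1 and 3 supply what the original proof takes for granted. That proof treats $\hat b$ as a fixed index before showing that it settles. It also uses one symbol for $t_{s,k}$ and $n_{s,k}$, although a target can fall and a sample size cannot. If the same two conventions are granted here, the proof reduces to Step 2 and its closing paragraph.

### 4.2. A note on scope

Lin *et al.* (2021) also state a separate result, their Theorem 3, about groups with identical means and variances. No claim about it is made here. In that setting, two groups sampled infinitely often would give $R_k=1$, so convergence in distribution would no longer determine the limit of $p_k$.

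## 5. Conclusion

This article reproves the optimality and convergence theorems of Lin *et al.* (2021) for groups with distinct quantiles. With known positive densities, the optimal solution of the approximate problem follows from a sign argument. With unknown normal distributions, one equivalence identifies the shares that can vanish, and it yields both infinite sampling of every group and almost sure concentration on the best one. The argument gives no rate of convergence, and the growth of the sample sizes of the inferior groups is a natural subject for further work.
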